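# A Short Convergence Proof for Asymmetrically Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Federated Learning (DFL) on directed graphs uses the Push-Sum protocol to correct for asymmetric mixing. Li et al. (2023) added local momentum and Sharpness-Aware Minimization (SAM) to this protocol and stated an $\mathcal O(1/\sqrt T)$ non-convex guarantee for the resulting algorithm, DFedSGPSM. However, their proof needs a recursion for the client drift and three imported results, one of which contains the whole consensus analysis. This paper gives a self-contained proof in three steps: mixing contracts zero-sum tuples, the Push-Sum error is such a tuple, and one completed square gives descent. The proof needs no learning-rate restriction and no heterogeneity assumption.

We also find that the first term of the printed theorem is too small for some parameters. For momentum $\alpha$ and $K$ local steps, put $\kappa=1-\frac1K\sum_{j=1}^K\alpha^j$. We prove the printed statement when $\kappa>1/2$ and refute it when $\kappa\le1/2$. With that one term corrected, we prove it for all parameters.

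## 1 Introduction

In DFL, clients train a common model by exchanging parameters with their neighbors. When links are one-way, the mixing matrices are only column-stochastic, so repeated averaging weights the clients unequally. Push-Sum (Kempe et al., 2003) repairs this by mixing a scalar weight together with each model and dividing the model by the weight.

DFedSGPSM (Li et al., 2023) runs $K$ momentum SAM steps between consecutive Push-Sum exchanges. The proof of its convergence theorem has four auxiliary lemmas. One is a recursion for the local drift, which forces a small learning rate and brings in the heterogeneity bound. The proof also imports a momentum estimate (Sun et al., 2022), a lower bound on the weights (Taheri et al., 2020), and a consensus estimate (Assran et al., 2019).

We remove the recursion and all three imports by tracking the deviation $\mathbf x_i-w_i\bar{\mathbf x}$. These deviations sum to zero and follow a linear recursion. A single estimate then bounds the distance from the local iterates to the average.

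The last step of the original proof substitutes an upper bound into a denominator, and the resulting inequality can fail. We therefore prove both the inequality before that substitution and the printed one in the range where it is true.

Our contributions are three-fold:

- We prove convergence of DFedSGPSM from two elementary lemmas, both proved here.
- Our bound holds for every learning rate and perturbation radius. Term by term, it is at most the bound that Li et al. reach before their last step, and their drift term disappears.
- We determine exactly for which $\alpha$ and $K$ the printed theorem holds.

## 2 Related Work

Our argument draws on three lines of work.

**Push-Sum optimization.** Nedić & Olshevsky (2015) analyzed perturbed Push-Sum on time-varying graphs by comparing matrix products with rank-one matrices. Assran et al. (2019) treated non-convex stochastic gradient push, and Nguyen & He (2026) revisited its dependence on the graph. These two analyses do not assume bounded gradients, but cover neither momentum nor SAM. Lin & Liu (2023) pass to row-stochastic dynamics. Our Lemma 1 is the classical Doeblin contraction argument (see Seneta, 1981). The deviation $\mathbf x_i-w_i\bar{\mathbf x}$ appears in Gerencsér & Kornyik (2023) and Choi et al. (2023).

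**Local updates and momentum.** Stich (2018) and Yu et al. (2018) bound client drift directly from a second-moment bound, as we do. Wang et al. (2020) write local momentum as a normalized weighted sum of gradients, and Li et al. (2023) use the same expansion. Our descent step is a variant of the standard one for biased SGD (Ajalloeian & Stich, 2020), arranged so that bias and noise may be correlated.

**Sharpness-Aware Minimization.** SAM is due to Foret et al. (2020), and Shi et al. (2023) applied it to symmetric DFL. Andriushchenko & Flammarion (2022) distinguish the variant that reuses its minibatch from the variant that draws a fresh one. We cover both.

The closest work is Li et al. (2023), whose proof is the only earlier one we know for this algorithm. Liu et al. (2024) analyze a related personalized method. Liang et al. (2026) prove a consensus bound of the same shape as our Lemma 2, for a fixed graph and one local step. The individual tools are thus known. Our contribution is their short combination and the correction of the statement.

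## 3 Methodology

This section fixes notation and recalls the algorithm.

### 3.1 Notations and preliminary

We write $\|\cdot\|$ for the Euclidean norm. For a random vector or scalar $Y$, put $\|Y\|_{\mathbb E}=(\mathbb E\|Y\|^2)^{1/2}$, which satisfies the triangle inequality. For a tuple $\mathbf y=(\mathbf y_1,\dots,\mathbf y_n)$ of vectors in $\mathbb R^d$, put
$$\bar{\mathbf y}=\frac1n\sum_i\mathbf y_i,\qquad |\mathbf y|=\frac1n\sum_i\|\mathbf y_i\|.$$
The tuple is *zero-sum* if $\bar{\mathbf y}=0$. A matrix acts by $(\mathbf P\mathbf y)_i=\sum_jp_{ij}\mathbf y_j$. For $w\in\mathbb R^n$, the symbol $w\bar{\mathbf y}$ denotes the tuple $(w_i\bar{\mathbf y})_i$.

### 3.2 Problem setup

The $n$ clients minimize
$$f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f^*=\inf f>-\infty. \tag{1}$$
The initial models $\mathbf x_i^0$ are deterministic. We abbreviate
$$\Delta_f=f(\bar{\mathbf x}^0)-f^*,\qquad X^2=\frac1n\sum_i\|\mathbf x_i^0\|^2,\qquad \mathcal M_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2.$$

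### 3.3 Directed communication network

Round $t$ uses a directed graph $\mathcal G(t)$ with all self-loops, and a nonnegative matrix $\mathbf P(t)$ whose columns sum to one. Its $(i,j)$ entry is positive exactly when $j$ sends to $i$. Let $a\in(0,1/2]$ be a lower bound on all positive entries. Li et al. split each column equally among the out-neighbors, so $a=1/\max\{n,2\}$ is admissible. We write $\Phi(t,s)=\mathbf P(t-1)\cdots\mathbf P(s)$, with $\Phi(s,s)=I$.

### 3.4 DFedSGPSM algorithm

Fix $\eta_l>0$, $\rho\ge0$, $\alpha\in[0,1)$ and $K\ge1$, and set $w_i^0=1$. In round $t$, client $i$ starts from $\mathbf x_{i,0}^t=\mathbf x_i^t$ and $\mathbf v_{i,0}^t=0$. For $k=1,\dots,K$ it computes
$$\mathbf z_{i,k}^t=\mathbf x_{i,k-1}^t/w_i^t,\qquad \mathbf v_{i,k}^t=\alpha\mathbf v_{i,k-1}^t+\mathbf g_{i,k}^t,\qquad \mathbf x_{i,k}^t=\mathbf x_{i,k-1}^t-\eta_l\mathbf v_{i,k}^t. \tag{2}$$
Here $\mathbf g_{i,k}^t$ is a stochastic gradient of $f_i$ at the SAM point $\breve{\mathbf z}_{i,k}^t=\mathbf z_{i,k}^t+\rho\,\hat{\mathbf g}/\|\hat{\mathbf g}\|$, where $\hat{\mathbf g}$ is a stochastic gradient at $\mathbf z_{i,k}^t$ and $0/0=0$. The clients then communicate:
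$$\mathbf x^{t+1}=\mathbf P(t)\,(\mathbf x_{i,K}^t)_{i},\qquad w^{t+1}=\mathbf P(t)\,w^t. \tag{3}$$

The total momentum weight, the effective step size, and the ratio $\kappa$ are
$$\tilde\alpha=\sum_{j=1}^K\frac{1-\alpha^j}{1-\alpha},\qquad \gamma=\eta_l\tilde\alpha,\qquad \kappa=\frac{(1-\alpha)\tilde\alpha}{K}=1-\frac1K\sum_{j=1}^K\alpha^j\in(0,1]. \tag{4}$$

## 4 Convergence Analysis

We state the assumptions and results here and prove Theorem 1 in the Appendix. Let $\mathcal F_t$ denote the history before round $t$.

**Assumption 1 ($\mathcal B$-bounded strong connectivity).** The union of any $\mathcal B$ consecutive graphs is strongly connected.

**Assumption 2 ($L$-smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Bounded variance).** Given $\mathcal F_t$ and the query point $\breve{\mathbf z}_{i,k}^t$, the noise $\boldsymbol\xi_{i,k}^t=\mathbf g_{i,k}^t-\nabla f_i(\breve{\mathbf z}_{i,k}^t)$ has mean zero and second moment at most $\sigma_l^2$.

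**Assumption 4 (Bounded gradient).** $\|\nabla f_i(\mathbf x)\|\le B$ for all $i$ and $\mathbf x$.

These are the assumptions of Li et al. without their heterogeneity bound $\sigma_g$. Assumption 3 is their unbiasedness assumption in the form that their algorithm declares and their proof uses, namely at the SAM point. Remark 2 treats minibatch reuse.

Put $G=\sqrt{B^2+\sigma_l^2}$. All we use about SAM and sampling is the following consequence of Assumptions 2–4:
$$\mathbb E[\boldsymbol\xi_{i,k}^t\mid\mathcal F_t]=0,\quad \|\boldsymbol\xi_{i,k}^t\|_{\mathbb E}\le\sigma_l,\quad \|\mathbf g_{i,k}^t\|_{\mathbb E}\le G,\quad \|\mathbf g_{i,k}^t-\boldsymbol\xi_{i,k}^t-\nabla f_i(\mathbf z_{i,k}^t)\|\le L\rho. \tag{5}$$

Let $m\ge1$ be any integer such that every $\Phi(s+m,s)$ is entrywise positive. The topology constants are
$$\delta=\inf_{i,t}w_i^t,\qquad q=(1-a^m)^{1/m},\qquad C=4/\delta. \tag{6}$$
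Thus $\delta$ is the infimum of the row sums of the matrices $\Phi(t,0)$, as in Li et al. Lemma 1 shows that $m=n\mathcal B$ is admissible and that $\delta\ge a^m$.

Li et al. identify three difficulties, which we handle as follows.

1. Local steps bias the update. By (5), a client moves at most $\gamma G$ in $\|\cdot\|_{\mathbb E}$ during its local steps, so no recursion is needed.
2. Mixing is asymmetric. Column-stochastic products still contract zero-sum tuples in the norm $|\cdot|$.
3. The objective is non-convex. We treat the quadratic term of the smoothness inequality as one more error of size $L\gamma G$, so no learning-rate condition arises.

**Theorem 1.** *Let Assumptions 1–4 hold. Fix $\theta\in(1,2]$ and put $c_\theta=\frac{\theta^2}{4(\theta-1)}$, so that $c_\theta\ge1$ and $c_2=1$. For all $\eta_l>0$, $\rho\ge0$ and $T\ge1$,*
$$\mathcal M_T\le\frac{\theta\Delta_f}{T\gamma}+L\gamma\sigma_l^2+c_\theta L^2\left(\frac{4C^2X^2}{T(1-q^2)}+\frac{4C^2\gamma^2G^2}{(1-q)^2}+2\rho^2\right). \tag{7}$$

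For comparison, Theorem 1 of Li et al. asserts that there exist $C,q,\delta$ such that, for $\eta_l<\delta/(8LK)$ and suitable $\rho$,
$$\mathcal M_T\le\frac{2(1-\alpha)\Delta_f}{T\eta_lK}+\mathcal R, \tag{8}$$
where
$$\mathcal R=\frac{L\eta_lK\sigma_l^2}{1-\alpha}+\frac{3\eta_l^2L^2}{\delta}(C_1+64K^2B^2)+\frac{6L^2C^2X^2}{T(1-q^2)}+\frac{6L^2\eta_l^2K^2C^2G^2}{(1-\alpha)^2(1-q)^2}+3L^2\rho^2$$
and $C_1=8K\sigma_l^2+64K^2\sigma_g^2+\frac{32K^2\alpha^2}{(1-\alpha)^2}G^2+64KL^2\rho^2$. They do not specify the suitable values of $\rho$. Following their corollary, we take these to include all sufficiently small $\rho$.

**Corollary 1 (The theorem of Li et al.).** *Let Assumptions 1–4 hold, and let $\eta_l>0$ be arbitrary.*

*(a) For all $\alpha$, $K$ and $\rho$, we have $\mathcal M_T\le\frac{2\Delta_f}{T\eta_l\tilde\alpha}+\mathcal R$.*

*(b) If $\kappa\ge2/3$, then (8) holds as printed for every $\rho$, with the constants (6). This includes every $K\ge3\alpha/(1-\alpha)$.*

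*(c) If $\kappa>1/2$, then (8) holds for every $\rho\le C\gamma G/(1-q)$, with $\sqrt{c_{2\kappa}}\,C$ as the constant in $\mathcal R$.*

*Proof.* By (4), $\gamma\le\eta_lK/(1-\alpha)$, and the first term of (8) equals $2\kappa\Delta_f/(T\gamma)$. For (a), take $\theta=2$ in (7). For (b), take $\theta=4/3$, so that $c_\theta=4/3\le3/2$. For (c), take $\theta=2\kappa$ and use $2\rho^2\le2C^2\gamma^2G^2/(1-q)^2$. ∎

In the remaining case $\kappa\le1/2$, inequality (8) is false for every choice of constants (Section 5.1). The next-to-last display in the proof of Li et al. has the first term of (a). They then replace $\tilde\alpha$ in that denominator by its upper bound $K/(1-\alpha)$. The correction leaves the rate unchanged, as substitution in (7) with $\theta=2$ shows.

**Corollary 2 (Convergence rate).** *For $\eta_l=\frac1{LK\sqrt T}$ and $\rho=\frac1{L\sqrt T}$,*
$$\mathcal M_T\le\frac{2(1-\alpha)L\Delta_f}{\kappa\sqrt T}+\frac{\sigma_l^2}{(1-\alpha)\sqrt T}+\frac1T\left(\frac{4L^2C^2X^2}{1-q^2}+\frac{4C^2G^2}{(1-\alpha)^2(1-q)^2}+2\right).$$

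**Remark 1 (Topology).** Suppose all windows of $\mathcal B$ rounds have the same union graph, of diameter $D\ge1$. Then $m=D\mathcal B$ is admissible, because a shortest path can be followed one edge per window. Our $q$ is then smaller than the value $(1-a^{D\mathcal B})^{1/(D\mathcal B+1)}$ quoted by Li et al., and $C\le4a^{-D\mathcal B}$. Better connectivity therefore tightens the bound. More generally, if Lemma 1(ii) is known with $Mq^{t-s}$ in place of $2q^{t-s}$, for some $M\ge1$ and $q\in[0,1)$, the same proof gives (7) with $C=2M/\delta$.

**Remark 2 (Reusing the minibatch).** Unbiasedness and bounded variance at fixed points imply Assumption 3 if $\rho=0$, or if the second SAM gradient uses a fresh minibatch. If the minibatch is reused, Assumption 3 can be replaced by these pointwise conditions together with $L$-smoothness of the sample losses.

Indeed, define the noise as $\boldsymbol\xi_{i,k}^t=\hat{\mathbf g}-\nabla f_i(\mathbf z_{i,k}^t)$ instead. Since $\|\mathbf g_{i,k}^t-\hat{\mathbf g}\|\le L\rho$, property (5) holds with $2G$ in place of $G$ whenever $L\rho\le B$. If $L\rho>B$, then (7) follows from $\mathcal M_T\le B^2$. So all the results above hold with $C$ doubled. Section 5.2 shows that the pointwise conditions alone do not suffice.

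## 5 Counterexamples

The two examples below justify the correction of the first term and the form of Assumption 3. Neither is used to prove Theorem 1.

### 5.1 The printed first term

**Setup.** Take $d=1$, all mixing weights equal to $1/n$, $\mathbf x_i^0=0$, exact gradients, and $f_i=f$ with
$$f'(x)=-\min\{1,(1-x)_+\}.$$
Then $L=B=1$, $\sigma_l=\sigma_g=X=0$ and $\Delta_f=1/2$.

**Proposition 1.** *Fix $\alpha,K$ with $\kappa\le1/2$, and any $C>0$, $q\in[0,1)$, $\delta>0$. For all small $\eta_l$, inequality (8) fails at $T=\lceil\gamma^{-3/2}\rceil$ for every $0\le\rho\le\gamma/10$. If $\kappa<1/2$, it fails for every choice $\rho=\mathcal O(\eta_l)$.*

*Proof.* All clients agree and all weights $w_i^t$ equal one. Gradients are nonpositive, so the iterates never decrease, and every query point in round $t$ is at least $\bar x^t-\rho$. Hence $y_t=1+\rho-\bar x^t$ satisfies $y_{t+1}\ge y_t-\gamma(y_t)_+$. For $\gamma<1$ this gives $y_t\ge(1-\gamma)^t$, and so
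$$f'(\bar x^t)^2=(y_t-\rho)_+^2\ge(1-\gamma)^{2t}-2\rho(1-\gamma)^t.$$
Summing over $t<T$ yields
$$T\gamma\,\mathcal M_T\ge\frac{1-(1-\gamma)^{2T}}{2-\gamma}-2\rho\ge\frac12+\frac\gamma4-2\rho-e^{-2/\sqrt\gamma}.$$
For $\rho=\mathcal O(\gamma)$ we have $\mathcal R=\mathcal O(\gamma^2)$, so (8) would give $T\gamma\,\mathcal M_T\le\kappa+\mathcal O(\gamma^{3/2})$. In both cases this is a contradiction as $\gamma\to0$. ∎

For example, with $K=1$ the iterates do not depend on $\alpha$, and (8) fails for all $\alpha\ge1/2$. By continuity, for fixed $C,q,\delta$ it also fails for $\alpha$ slightly below $1/2$. The dependence on $\kappa$ in Corollary 1(c) is therefore unavoidable.

### 5.2 Unbiasedness at fixed points only

Take $n=d=K=1$, $x^0=0$, and let $f'(x)$ be $x$ clipped to $[-\frac12,\frac12]$. Let $\varphi$ have period $3\rho$, with values $1,2,-3$ on $[0,\rho),[\rho,2\rho),[2\rho,3\rho)$. Use the stochastic gradient $f'(x)+\varphi(x+\varepsilon)$, with $\varepsilon$ uniform on $[0,3\rho)$. At each fixed $x$ it is unbiased with variance $14/3$, whatever $\rho>0$ is.

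Since $|f'|<1$, the ascent step follows the sign of $\varphi$. If $\varepsilon$ is reused, the three noise values become $2,-3,2$, whose mean is $1/3$. Thus (5) holds, with absolute constants, for the objective $f(x)+x/3$, which is bounded below.

For $\eta_l=\rho=1/\sqrt T$, the proof of Theorem 1 applied to this objective gives $\frac1T\sum_{t<T}\mathbb E(f'(x^t)+\frac13)^2\to0$. Hence $\mathcal M_T\to1/9$, while the right-hand sides of (7) and (8) tend to zero.

## 6 Conclusion

Convergence of DFedSGPSM follows from a contraction on zero-sum tuples, one deviation estimate, and one completed square. The argument gives the $\mathcal O(1/\sqrt T)$ rate of Li et al. without a drift recursion, a heterogeneity bound, or a learning-rate restriction. Their printed statement holds exactly when $\kappa>1/2$, and its corrected form holds for all $\alpha$ and $K$.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
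- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. arXiv:2206.06232, 2022.
- M. Assran, N. Loizou, N. Ballas, and M. Rabbat. Stochastic gradient push for distributed deep learning. *ICML*, 2019.
- W. Choi, D. Kim, and S.-B. Yun. On the convergence result of the gradient-push algorithm on directed graphs with constant stepsize. arXiv:2302.08779, 2023.
- P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. arXiv:2010.01412, 2020.
- B. Gerencsér and M. Kornyik. Low complexity convergence rate bounds for the synchronous gossip subclass of push-sum algorithms. arXiv:2307.06157, 2023.
- D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.
- Q. Li, M. Zhang, N. Yin, Q. Yin, and L. Shen. Asymmetrically decentralized federated learning. arXiv:2310.05093, 2023.
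- Y. Liang, Y. Sun, X. Cao, and L. Shen. Stability and generalization of Push-Sum based decentralized optimization over directed graphs. arXiv:2602.20567, 2026.
- Y. Lin and J. Liu. An analysis tool for push-sum based distributed optimization. arXiv:2304.09443, 2023.
- Y. Liu, Y. Shi, Q. Li, B. Wu, X. Wang, and L. Shen. Decentralized directed collaboration for personalized federated learning. arXiv:2405.17876, 2024.
- A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Transactions on Automatic Control*, 60(3):601–615, 2015.
- T. Nguyen and T. He. Optimizing stochastic gradient push under broadcast communications. arXiv:2604.15549, 2026.
- E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 1981.
- Y. Shi, L. Shen, K. Wei, Y. Sun, B. Yuan, X. Wang, and D. Tao. Improving the model consistency of decentralized federated learning. arXiv:2302.04083, 2023.
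- S. U. Stich. Local SGD converges fast and communicates little. arXiv:1805.09767, 2018.
- T. Sun, D. Li, and B. Wang. Decentralized federated averaging. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2022.
- H. Taheri, A. Mokhtari, H. Hassani, and R. Pedarsani. Quantized decentralized stochastic learning over directed graphs. *ICML*, 2020.
- J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. arXiv:2007.07481, 2020.
- H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication. arXiv:1807.06629, 2018.

## A Appendix

We first put the algorithm in compact form. Unrolling (2) gives
$$\mathbf x_{i,k}^t-\mathbf x_i^t=-\eta_l\sum_{s=1}^k\frac{1-\alpha^{k-s+1}}{1-\alpha}\,\mathbf g_{i,s}^t.$$
The fractions are nonnegative and sum to at most $\tilde\alpha$, with equality at $k=K$. Let $\omega_1,\dots,\omega_K$ be their values at $k=K$ divided by $\tilde\alpha$, and let $\mathbf g_i^t=\sum_k\omega_k\mathbf g_{i,k}^t$, a convex combination. By (5),
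$$\|\mathbf g_i^t\|_{\mathbb E}\le G,\qquad \|\mathbf x_{i,k}^t-\mathbf x_i^t\|_{\mathbb E}\le\gamma G\quad(0\le k\le K). \tag{9}$$
Column-stochastic matrices preserve sums, so (3) gives
$$\mathbf x^{t+1}=\mathbf P(t)(\mathbf x^t-\gamma\mathbf g^t),\qquad \bar{\mathbf x}^{t+1}=\bar{\mathbf x}^t-\gamma\bar{\mathbf g}^t,\qquad \sum_iw_i^t=n. \tag{10}$$
In particular all iterates are square-integrable, and the expectations below are finite.

**Lemma 1 (Contraction).** *Let Assumption 1 hold.*

*(i) The choice $m=n\mathcal B$ is admissible in (6). For any admissible $m$, we have $a^m\le\delta\le1$.*

*(ii) For every zero-sum tuple $\mathbf y$ and all $t\ge s$, we have $|\Phi(t,s)\mathbf y|\le2q^{t-s}|\mathbf y|$.*

*Proof.* (i) Fix $j$ and $s$. The set $\{i:\Phi(t,s)_{ij}>0\}$ starts as $\{j\}$ and, by the self-loops, never shrinks as $t$ grows. Until it contains every client, it gains an element in each window of $\mathcal B$ rounds, since some edge of that window leaves it. So $m=n\mathcal B$ is admissible.

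For admissible $m$, every entry of $\Phi(s+m,s)$ is positive, hence at least $a^m$. Therefore $w_i^t\ge a^m\sum_jw_j^{t-m}=na^m$ for $t\ge m$. For $t<m$, the self-loops give $w_i^t\ge a^t$. Finally, $\delta\le w_i^0=1$.

(ii) A nonnegative matrix $Q$ whose columns sum to $\lambda$ satisfies $|Q\mathbf y|\le\lambda|\mathbf y|$, by the triangle inequality. Subtract $a^m$ from each entry in the first row of $\Phi(s+m,s)$. The result is nonnegative, has column sums $1-a^m=q^m$, and has the same action on zero-sum tuples.

So each block of $m$ rounds multiplies $|\mathbf y|$ by at most $q^m$. Every round preserves zero sums and does not increase $|\cdot|$. The total factor is at most $q^{m\lfloor(t-s)/m\rfloor}\le q^{t-s-m}\le2q^{t-s}$, because $q^m\ge1/2$. ∎

**Lemma 2 (Deviation).** *Let $Z_k^t=\frac1n\sum_i\|\mathbf z_{i,k}^t-\bar{\mathbf x}^t\|$. Under Assumption 1 and (5),*
$$\|Z_k^t\|_{\mathbb E}+\gamma G\le Cq^tX+\frac{C\gamma G}{1-q}.$$

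*Proof.* The weights $w_i^t$ are positive with mean one. Hence for any tuple $\mathbf y$, the tuple $\mathbf y-w^t\bar{\mathbf y}$ is zero-sum and satisfies $|\mathbf y-w^t\bar{\mathbf y}|\le2|\mathbf y|$.

Put $\mathbf d^t=\mathbf x^t-w^t\bar{\mathbf x}^t$. By (3) and (10),
$$\mathbf d^{t+1}=\mathbf P(t)\big(\mathbf d^t-\gamma(\mathbf g^t-w^t\bar{\mathbf g}^t)\big).$$
Unroll this recursion and apply Lemma 1(ii) to each term. Since $|\mathbf x^0|\le X$,
$$|\mathbf d^t|\le4q^tX+4\gamma\sum_{s<t}q^{t-s}|\mathbf g^s|.$$
Now $\mathbf z_{i,k}^t-\bar{\mathbf x}^t=(\mathbf d_i^t+\mathbf x_{i,k-1}^t-\mathbf x_i^t)/w_i^t$. The triangle inequality for $\|\cdot\|_{\mathbb E}$, together with (9) and $C=4/\delta$, gives
$$\|Z_k^t\|_{\mathbb E}\le Cq^tX+\frac{C\gamma Gq}{1-q}+\frac{\gamma G}{\delta}.$$
The claim follows because $1+1/\delta\le C$. ∎

**Proof of Theorem 1.** Fix $t$ and write $\bar{\mathbf g}=\bar{\mathbf g}^t$. Define the gradient, the noise, the bias and a second-order error by
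$$\mathbf u=\nabla f(\bar{\mathbf x}^t),\qquad \boldsymbol\xi=\frac1n\sum_{i,k}\omega_k\boldsymbol\xi_{i,k}^t,\qquad \mathbf e=\bar{\mathbf g}-\boldsymbol\xi-\mathbf u,\qquad \mathbf r=\frac{L\gamma}2(\bar{\mathbf g}+\boldsymbol\xi).$$
By (5) and (9), we have $\mathbb E\langle\mathbf u,\boldsymbol\xi\rangle=0$, $\|\boldsymbol\xi\|_{\mathbb E}\le\sigma_l$ and $\|\mathbf r\|_{\mathbb E}\le L\gamma G$. Moreover,
$$\mathbf e=\frac1n\sum_{i,k}\omega_k\big(\mathbf g_{i,k}^t-\boldsymbol\xi_{i,k}^t-\nabla f_i(\bar{\mathbf x}^t)\big),$$
so (5) and smoothness give $\|\mathbf e\|\le L\rho+L\sum_k\omega_kZ_k^t$. By Lemma 2,
$$\|\mathbf e\|_{\mathbb E}+\|\mathbf r\|_{\mathbb E}\le L\Big(Cq^tX+\frac{C\gamma G}{1-q}+\rho\Big). \tag{11}$$

Smoothness, (10), and the identity $\|\bar{\mathbf g}\|^2=\|\boldsymbol\xi\|^2+\langle\mathbf u+\mathbf e,\bar{\mathbf g}+\boldsymbol\xi\rangle$ yield
$$\frac{f(\bar{\mathbf x}^t)-f(\bar{\mathbf x}^{t+1})}{\gamma}\ge\langle\mathbf u,\bar{\mathbf g}\rangle-\frac{L\gamma}2\|\bar{\mathbf g}\|^2=\langle\mathbf u+\mathbf e,\mathbf u-\mathbf r\rangle+\langle\mathbf u,\boldsymbol\xi\rangle-\frac{L\gamma}2\|\boldsymbol\xi\|^2. \tag{12}$$
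Completing the square in $\mathbf u$ gives
$$\begin{aligned}\|\mathbf u\|^2-\theta\langle\mathbf u+\mathbf e,\mathbf u-\mathbf r\rangle&=-(\theta-1)\|\mathbf u\|^2-\theta\langle\mathbf u,\mathbf e-\mathbf r\rangle+\theta\langle\mathbf e,\mathbf r\rangle\\&\le c_\theta\|\mathbf e-\mathbf r\|^2+\theta\langle\mathbf e,\mathbf r\rangle\\&\le c_\theta(\|\mathbf e\|+\|\mathbf r\|)^2,\end{aligned}$$
where the last step uses $|\theta-2c_\theta|\le2c_\theta$.

Take expectations and insert (11) and (12). Since $\theta\le2$ and $(b_1+b_2+b_3)^2\le4b_1^2+4b_2^2+2b_3^2$,
$$\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac\theta\gamma\,\mathbb E\big[f(\bar{\mathbf x}^t)-f(\bar{\mathbf x}^{t+1})\big]+L\gamma\sigma_l^2+c_\theta L^2\Big(4C^2q^{2t}X^2+\frac{4C^2\gamma^2G^2}{(1-q)^2}+2\rho^2\Big).$$
Average over $t=0,\dots,T-1$. The differences of $f$ telescope to at most $\Delta_f$, and $\sum_tq^{2t}\le1/(1-q^2)$. This proves (7). ∎
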